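\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[total={6.35in,8.55in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\CI}{\mathrm{CI}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\Large\textbf{Shared Error Variances Yield Honest and Adaptive Inference\\ for High-Dimensional Vector Autoregression\\ with Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for the transition matrix of a high-dimensional vector autoregression usually rests on a sparsity bound. In linear regression with unknown design covariance, no confidence interval can adapt to such a bound. We show that adaptation is possible in the homoscedastic vector autoregression with measurement error, although both error variances are unknown. From $p$ series of length $T$, we construct intervals that have finite-sample coverage for every transition matrix in a spectral norm ball, sparse or dense. When the rows happen to be $s$-sparse and the network is not vanishingly weak, their length is of order $T^{-1/2}+s\log p/T$. This is optimal even for known $s$, and $p$ may be exponentially large. We also determine how much heteroscedasticity can be allowed. With $g$ unknown innovation variances, each shared by a group of about $p/g$ series, the optimal length is $T^{-1/2}+s\log p/T+\sqrt g/T$. Validity without sparsity is thus free, in rate, for up to order $T$ variance parameters. Finally, we show that unknown measurement error makes a condition on the strength of the network unavoidable. Global tests and false discovery control without sparsity follow.
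\end{abstract}

\section{Introduction}

This article concerns inference for a vector autoregression (VAR) that is observed with error,
\begin{equation}\label{eq:model}
y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t .
\end{equation}
The data are $y_1,\dots,y_T\in\RR^p$, and the latent process $x_t$ is stationary. The errors $\epsilon_t\sim N(0,dI)$ and the innovations $\eta_t\sim N(0,Q)$ are mutually independent and independent over time. The $p$ coordinates, or nodes, are divided into $g$ known groups. Let $\cD$ be the linear space of diagonal matrices whose diagonal is constant on each group. For known constants $0<\rho<1$ and $M\ge2$, the parameter $\theta=(A,Q,d)$ ranges over
\[
\Theta=\big\{(A,Q,d):\ \|A\|_2\le\rho,\ \ Q\in\cD,\ \ M^{-1}I\preceq Q\preceq MI,\ \ 0\le d\le M\big\}.
\]
No sparsity is imposed on $A$.

The case $g=1$ is the model of \citet{LKL}. They used it for functional magnetic resonance imaging, where $A_{ij}$ is the influence of brain region $j$ on region $i$. For a given matrix $A_0$ and a set $\cS$ of entries, they tested the global hypothesis
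\begin{equation}\label{eq:global}
H_0:\ A_{ij}=A_{0,ij}\ \text{ for all }(i,j)\in\cS,
\end{equation}
and the family of hypotheses
\begin{equation}\label{eq:multi}
H_{0;ij}:\ A_{ij}=A_{0,ij},\qquad (i,j)\in\cS .
\end{equation}
Their guarantees require a very sparse $A$, together with conditions on the population expectation-maximization map and on its starting value. If sparsity fails, many weak paths through other regions can imitate a direct connection. One would like a procedure that remains valid in that case, and that is as sharp as a sparse method when the network is in fact sparse. We call an interval \emph{honest} if it has the nominal coverage on all of $\Theta$. We call it \emph{adaptive} if, at sparse matrices, it is as short in rate as the best interval that knows the sparsity.

Sparse estimation of $A$ is well developed, both without measurement error \citep{BM15,HLL15} and with noisy or missing observations \citep{LW12,DD25}. The inference methods of \citet{ZR19}, \citet{KKP21} and \citet{UY25} treat a fully observed VAR, and they too need sparsity for validity. The regression literature suggests that this cannot be avoided. \citet{CG17} proved that, when the design covariance is unknown, an interval valid over $s'$-sparse coefficients has length at least of order $T^{-1/2}+s'\log p/T$, even if the truth is much sparser. \citet{AKK} obtained a similar conclusion for norm bounds. The exceptions in \citet{CG17} and \citet{BFZ22} assume a known design covariance or a sparse row of its inverse. The tests of \citet{LMR20} can detect a large bias, but cannot confirm a small one. In \eqref{eq:model}, the design covariance is an unknown and generally dense matrix, and the noise levels are unknown as well.

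We show that honest and adaptive intervals nevertheless exist. For groups of comparable size, and networks that are not vanishingly weak, the shortest length of an honest interval at matrices with $s$-sparse rows is of exact order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac1{\sqrt T}+\frac{s\log p}{T}+\frac{\sqrt g}{T}\Big\}.
\end{equation}
The first two terms in the sum are needed even when $s$ is known. The third is the whole cost of honesty. It is negligible when $g=1$, however large $p$ is. \citet{LKL} adopted homoscedasticity as a simplification and left richer error structures open. Formula \eqref{eq:rate} shows that this assumption can take the place of sparsity, and that it can be relaxed to order $T$ innovation variances, but no further, without losing root-$T$ length.

Two known ideas enter the construction. The first is to bound the bias of a debiased estimator by a product of two nuisance errors, as in the sensitivity analysis of \citet{CH20}. There the user supplies the bound, whereas we estimate it. The second is risk estimation on a held-out sample \citep{RV06,NG13,CKLN18}. For one regression, a residual sum of squares estimates the squared error to accuracy $T^{-1/2}$ but needs the noise variance. A $U$-statistic avoids the noise variance but has accuracy only $\sqrt p/T$. Neither suffices alone. Our observation is that, averaged over $m$ equations with a common variance, the $U$-statistic has accuracy $\sqrt{p/m}/T$. It can therefore certify the variance, after which the residual sums of squares certify the individual equations. Equal variances have also been used for the different purpose of identifying a causal order \citep{PB14}.

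The procedure has three steps. We first fit a pilot estimator and bound its average error from the data. We then estimate the variances, with a bias that is quadratic in the pilot error. This needs care, since an error in $d$ can be absorbed into $A$. Last, we bound the error of each row, and widen the interval around the statistic of \citet{LKL} by the resulting bound on its bias.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The $k$th row of $B$ is $B_{k:}$, and $\|B\|_{r,2}=\max_k\|B_{k:}\|_2$. The group containing node $k$ is $G(k)$, its size is $m_k$, and $q_k=Q_{kk}$. The groups are \emph{balanced} if $p/(2g)\le m_k\le 2p/g$ for all $k$. We take $p\ge2$ and write $a_+=\max(a,0)$. Positive constants $c,C$ depend only on $(\rho,M)$, and also on the constant $\mu$ introduced below in statements that involve it. The tuning constants $K_0,\dots,K_3$ are fixed, sufficiently large functions of $(\rho,M)$. They never depend on $s$ or $\mu$. In Proposition \ref{prop:normal} and Section \ref{sec:opt}, constants may also depend on the level $\alpha$.

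Section \ref{sec:est} treats estimation, Section \ref{sec:stat} the test statistics, and Section \ref{sec:inf} the intervals and tests. Section \ref{sec:opt} gives the lower bounds, and Section \ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Sparse Estimation and Its Certification}\label{sec:est}

\subsection{Pilot algorithm}

The latent covariance $\Sigma=\sum_{h\ge0}A^hQ(A^\top)^h$ satisfies $\Sigma=A\Sigma A^\top+Q$ and $M^{-1}I\preceq\Sigma\preceq CI$. The autocovariances $\Gamma_h=\Gamma_h(\theta)=\EE\,y_{t+h}y_t^\top$ are
\[
\Gamma_0=\Sigma+dI,\qquad \Gamma_h=A^h\Sigma\quad(h\ge1).
\]
Put $n=\lfloor T/8\rfloor$ and $t_b=2(b-1)n$. For $b=1,\dots,4$, block $b$ consists of $y_{t_b+1},\dots,y_{t_b+n+3}$, and
\[
\hat\Gamma_h^{(b)}=\frac1n\sum_{t=t_b+1}^{t_b+n}y_{t+h}y_t^\top,\qquad h=0,1,2.
\]
A \emph{pilot} is any estimator $\tilde\theta=(B,\tilde Q,\tilde d)$ with values in $\Theta$ that uses only blocks 1 and 2. Our coverage results hold for every pilot. For sparse matrices we use the following one. It is a Yule--Walker Dantzig selector \citep{HLL15} with a corrected covariance \citep{LW12}, and with a relaxed constraint in the spirit of \citet{RT10}.

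\medskip
\noindent\textbf{Algorithm 1.} Let $\tau=K_0\sqrt{\log p/n}$, and let $\hat\gamma_k^\top$ be row $k$ of $\hat\Gamma_1^{(1)}$. Run steps 1 to 3 for each $d'\in\{0,1/n,2/n,\dots\}\cap[0,M]$.
\begin{enumerate}
\item For each $k$, minimize $\tau\|b\|_1+\|z\|_2^2$ over $b,z\in\RR^p$ subject to
\[
\big\|\hat\gamma_k-(\hat\Gamma_0^{(1)}-d'I)b-z\big\|_\infty\le\tau .
\]
Let $\check B$ have the minimizers $\check b_k^\top$ as its rows.
\item Let $B'$ minimize $\|B'-\check B\|_{r,2}$ subject to $\|B'\|_2\le\rho$.
\item Average the numbers $(\hat\Gamma^{(1)}_0)_{kk}-d'-\hat\gamma_k^\top\check b_k$ within groups, and truncate the averages to $[M^{-1},M]$. This gives $Q'$, and the candidate $\theta'=(B',Q',d')$.
\item Return the candidate that minimizes $\sum_{h=0}^2\|\Gamma_h(\theta')-\hat\Gamma_h^{(2)}\|_F^2$.
\end{enumerate}
The algorithm solves polynomially many convex programs and does not use the sparsity.

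\subsection{Estimation consistency}

At $A=0$ only $Q+dI$ is identified, so the network has to supply the information that separates the two kinds of noise. We measure this information by
\[
\cI(A)^2=\frac1p\min\big\{\|A\Lambda_1A\|_F^2+\|A\Lambda_2A^\top-\Lambda_3\|_F^2\big\}.
\]
The minimum is over $\Lambda_1,\Lambda_2,\Lambda_3\in\cD$ with $I\preceq\Lambda_1,\Lambda_2\preceq M^4I$, and is a convex quadratic program. In the homoscedastic model the index has a simple meaning:
\begin{equation}\label{eq:index}
\|A\|_F^2/p\ \le\ \cI(A)\ \le\ \big(2\|A\|_F^2/p\big)^{1/2}\qquad\text{when } g=1.
\end{equation}
It is therefore bounded below exactly when the average squared row norm is. For any grouping, $\cI(A)\ge c_0^2/\sqrt3$ if two thirds of the singular values of $A$ are at least $c_0$. For a constant $\mu\in(0,1]$ and $s\ge1$, define
\[
\Theta(s)=\{\theta\in\Theta:\ \cI(A)\ge\mu,\ \text{each row of $A$ has at most $s$ nonzero entries}\}.
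\]

For a pilot, write $E=A-B$, $\delta=\tilde d-d$, and $\iota=1\wedge\cI(B)$. The number $\iota$ is observable, and upper bounds with $\iota=0$ in a denominator are read as $+\infty$. The average loss and the autocovariance misfit of the pilot are
\[
\ell^2=\frac{\|E\|_F^2+\|\tilde Q-Q\|_F^2}{p}+\delta^2,\qquad
F=\frac1p\sum_{h=0}^2\|\Gamma_h(\theta)-\Gamma_h(\tilde\theta)\|_F^2 .
\]

\begin{proposition}\label{prop:stable}
For all $\theta,\tilde\theta\in\Theta$,
\[
cF\le\ell^2\le CF/\iota^2,\qquad |\cI(A)-\cI(B)|\le C\ell .
\]
The same bounds hold with $1\wedge\cI(A)$ in place of $\iota$.
\end{proposition}

\noindent
The proposition is global: it does not assume that $\tilde\theta$ is near $\theta$. Honesty requires this, because a poor pilot must be recognized as poor.

\begin{theorem}\label{thm:pilot}
Assume that
\begin{enumerate}[(a)]
\item the parameter $\theta$ belongs to $\Theta(s)$;
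\item the length of the series satisfies $Cs\log p\le T\le p^2$ for a large enough $C$.
\end{enumerate}
Then, with probability at least $1-1/p$, the output of Algorithm 1 satisfies
\[
\|E\|_{r,2}^2+\|\tilde Q-Q\|_2^2+\delta^2\le Cs\log p/T .
\]
\end{theorem}

\subsection{Certifying the average error}

From now on the pilot and $\theta\in\Theta$ are arbitrary unless stated otherwise. Fix $\alpha\in(0,1/4)$ and a nonempty set $\cS$ of entries. Let $\cK$ be the set of nodes that appear in $\cS$, and put $u=\log(|\cS|/\alpha)$. Through the end of Section \ref{sec:inf} we assume that, for a large enough $C$,
\begin{equation}\label{eq:T}
T\ge C\log(p/\alpha).
\end{equation}
To measure the error within a group we use the Yule--Walker residual
\begin{equation}\label{eq:N}
N=\Gamma_1-B(\Gamma_0-\tilde dI)=E\Sigma+\delta B,\qquad F_k=\frac1{m_k}\sum_{l\in G(k)}\|N_{l:}\|_2^2 .
\end{equation}
Let $\hat N^{(b)}=\hat\Gamma_1^{(b)}-B(\hat\Gamma_0^{(b)}-\tilde dI)$, and set
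\[
\hat F=\frac1p\sum_{h=0}^2\big\langle\hat\Gamma_h^{(3)}-\Gamma_h(\tilde\theta),\ \hat\Gamma_h^{(4)}-\Gamma_h(\tilde\theta)\big\rangle,\qquad
\hat F_k=\frac1{m_k}\sum_{l\in G(k)}\big\langle\hat N^{(3)}_{l:},\hat N^{(4)}_{l:}\big\rangle .
\]
Appendix \ref{app:event} defines an event $\cE$ with $\PP_\theta(\cE)\ge1-\alpha$, on which the bounds below hold together.

\begin{proposition}\label{prop:cert}
On $\cE$, for every $k\in\cK$,
\[
|\hat F-F|\le\frac F2+C\frac un,\qquad |\hat F_k-F_k|\le\frac{F_k}2+C\sqrt{\frac p{m_k}}\,\frac un .
\]
\end{proposition}

\noindent
The first bound has no factor of $p$. A sum over $p^2$ entries fluctuates on the scale $p/n$, and that fluctuation is shared among $p$ rows. A dense error that is invisible in any one row thus becomes visible when many rows have it.

\section{Test Statistics}\label{sec:stat}

The pilot residual is $r_t=y_{t+1}-By_t=\eta_t+Ex_t+\epsilon_{t+1}-B\epsilon_t$. With $B$ held fixed, its autocovariances $R_h=\EE\,r_{t+h}r_t^\top$ are
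\begin{equation}\label{eq:R}
\begin{aligned}
R_0&=Q+d(I+BB^\top)+E\Sigma E^\top,\\
R_1&=EQ-dB+EA\Sigma E^\top,\\
R_2&=EAQ+EA^2\Sigma E^\top .
\end{aligned}
\end{equation}
The second line allows a linear correction of $B$, with bias governed by $EA\Sigma E^\top$. Let $v_k=(E\Sigma E^\top)_{kk}$ be the prediction error of row $k$. The $(i,j)$ entry of $EA\Sigma E^\top$ is the covariance of $E_{i:}x_{t+1}$ and $E_{j:}x_t$, so
\begin{equation}\label{eq:CS}
|(EA\Sigma E^\top)_{ij}|\le\sqrt{v_iv_j}.
\end{equation}
The first line of \eqref{eq:R} reveals $v_k$ once $q_k$ and $d$ are known. The pilot values of these variances are too rough for this purpose, so we improve them.

Let $\hat R_h=n^{-1}\sum_{t=t_3+1}^{t_3+n}r_{t+h}r_t^\top$. Put $W_1=B\tilde Q^{-1}B$, and let $W_2$ be $BB^\top$ minus its orthogonal projection on $\cD$. Define
\[
\hat d=\frac{\langle W_1,\ \hat R_2\tilde Q^{-1}-\hat R_1\tilde Q^{-1}B\rangle+\langle W_2,\hat R_0\rangle}{\|W_1\|_F^2+\|W_2\|_F^2},
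\]
truncated to $[0,M]$, with $\hat d=\tilde d$ if the denominator is zero. This combination cancels every term that is linear in the pilot error. Next put
\[
\hat w_k=(\hat R_0)_{kk}-\hat d\,(1+\|B_{k:}\|_2^2).
\]
Let $\hat q_k$ be the average of $\hat w_l$ over $l\in G(k)$, truncated to $[M^{-1},M]$. Our statistics are
\[
\hat v_k=\hat w_k-\hat q_k,\qquad \hat A_{ij}=B_{ij}+\frac{(\hat R_1)_{ij}+\hat dB_{ij}}{\hat q_j}.
\]
Apart from sample splitting, centering and scaling, $\hat q_j(\hat A_{ij}-A_{0,ij})$ is the statistic $H_{ij}$ of \citet{LKL}. To describe the errors, let
\[
\omega_k=\frac1\iota\sqrt{\frac u{nm_k}}+\frac F{\iota^4}+F_k,\qquad U_k=1\wedge\Big(v_k+\sqrt{u/n}+\omega_k\Big).
\]

\begin{proposition}\label{prop:stat}
On $\cE$, for every $k\in\cK$ and $(i,j)\in\cS$,
\[
|\hat d-d|+|\hat q_k-q_k|\le C\omega_k,\qquad
|\hat v_k-v_k|\le C\big(\sqrt{u/n}+\omega_k\big),\qquad
|\hat A_{ij}-A_{ij}|\le C\sqrt{U_iU_j}.
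\]
\end{proposition}

\noindent
The error of the variance estimates depends on the pilot error only through the averages $F$ and $F_k$. These are the quantities that Proposition \ref{prop:cert} controls.

\section{Transition Matrix Inference}\label{sec:inf}

\subsection{Confidence intervals}

We replace each unknown in $U_k$ by an observable bound:
\begin{gather*}
\hat\omega_k=\frac1\iota\sqrt{\frac u{nm_k}}+\frac{\hat F_++u/n}{\iota^4}+(\hat F_k)_++\sqrt{\frac p{m_k}}\,\frac un,\\
\hat U_k=1\wedge\Big\{(\hat v_k)_++\sqrt{u/n}+\hat\omega_k\Big\}.
\end{gather*}
The interval for $A_{ij}$ is
\[
\CI_{ij}=\Big[\hat A_{ij}-K_1(\hat U_i\hat U_j)^{1/2},\ \ \hat A_{ij}+K_1(\hat U_i\hat U_j)^{1/2}\Big].
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:T}, the intervals have the following properties.
\begin{enumerate}[(i)]
\item For every pilot and every $\theta\in\Theta$,
\[
\PP_\theta\big\{A_{ij}\in\CI_{ij}\text{ for all }(i,j)\in\cS\big\}\ge1-\alpha .
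\]
\item If $\cI(A)\ge\mu$, then on $\cE$, for every $k\in\cK$,
\[
\hat U_k\le C\bigg\{\sqrt{\frac uT}+\sqrt{\frac p{m_k}}\,\frac uT+\|E_{k:}\|_2^2+\frac1{m_k}\sum_{l\in G(k)}\|E_{l:}\|_2^2+\ell^2\bigg\}.
\]
\item If the pilot is Algorithm 1, the groups are balanced, and the conditions of Theorem \ref{thm:pilot} hold, then with probability at least $1-\alpha-1/p$ all the intervals cover and have length at most
\begin{equation}\label{eq:length}
C\bigg\{\sqrt{\frac uT}+\frac{s\log p}T+\frac{\sqrt g\,u}T\bigg\}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent
Part (i) assumes neither sparsity, nor a consistent pilot, nor identifiability. When these fail the intervals can be wide, but they still cover. Part (ii) is not tied to sparsity. Any structure that a pilot can exploit, such as approximate sparsity or bandedness, shortens the intervals, and only the \emph{squared} pilot error appears. Part (iii) gives root-$T$ length for a single entry whenever $s\log p=O(\sqrt T)$ and $g=O(T)$.

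The constant $K_1$ is conservative. For a single entry, the leading terms can be given normal critical values instead. Take $\cS=\{(i,j)\}$, and compute $\hat\omega_k$ and $\hat U_k$ with $\alpha/5$ in place of $\alpha$. Let $z$ be the upper $\alpha/5$ quantile of $N(0,1)$. With $\hat c_k=\hat q_k+\hat d(1+\|B_{k:}\|_2^2)$, put
\begin{gather*}
\hat\sigma_{ij}^2=\hat c_i\hat c_j+\hat d^2(2B_{ii}B_{jj}+B_{ij}^2),\qquad \hat\sigma_k^2=2\hat c_k^2+4\hat d^2B_{kk}^2,\\
\hat e=K_2\Big\{\hat\omega_i+\hat\omega_j+\big((\hat U_i+\hat U_j)/n\big)^{1/2}\Big\},\qquad V_k=\big(\hat v_k+z\hat\sigma_k/\sqrt n+\hat e\big)_+ .
\end{gather*}

\begin{proposition}\label{prop:normal}
For every pilot and every $\theta\in\Theta$, the interval
\[
\hat A_{ij}\pm\hat q_j^{-1}\big\{z\hat\sigma_{ij}/\sqrt n+\sqrt{V_iV_j}+\hat e\big\}
\]
covers $A_{ij}$ with probability at least $1-\alpha-CT^{-1/2}$. In the setting of Theorem \ref{thm:main}(iii), if $s\log p=o(\sqrt T)$ and $g=o(T\wedge p)$, then $\hat e=o_p(T^{-1/2})$.
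\end{proposition}

\noindent
For $g=1$, $\hat\sigma_{ij}^2$ is the variance formula of \citet{LKL}. The essential addition is the explicit bias allowance $\sqrt{V_iV_j}$.

\subsection{Global inference}

Reject $H_{0;ij}$ when $A_{0,ij}\notin\CI_{ij}$, and reject \eqref{eq:global} when some $H_{0;ij}$ is rejected. Theorem \ref{thm:main} gives the following at once.

\begin{corollary}
For every $\theta\in\Theta$, the size of the global test and the familywise error rate for \eqref{eq:multi} are at most $\alpha$. In the setting of Theorem \ref{thm:main}(iii), with probability at least $1-\alpha-1/p$, every entry for which $|A_{ij}-A_{0,ij}|$ exceeds \eqref{eq:length} is rejected.
\end{corollary}

\noindent
When all $p^2$ entries are tested at a fixed level and $(s^2+g)\log p=O(T)$, the detectable size is of order $\sqrt{\log p/T}$. This is the order reached by \citet{LKL}, now with a size guarantee that does not depend on sparsity.

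\subsection{Simultaneous inference with FDR control}

The bound on the average error also controls the false discovery rate (FDR). Put
\[
\hat D=K_3\,p\,\iota^{-2}(\hat F_++u/n),\qquad R_\cS(t)=\big|\{(i,j)\in\cS:\ |B_{ij}-A_{0,ij}|\ge t\}\big| .
\]
For $\beta\in(0,1)$, let $\hat t$ be the smallest $t>0$ with $\hat D\le\beta t^2R_\cS(t)$. Reject the entries counted by $R_\cS(\hat t)$, and reject none if no such $t$ exists.

\begin{corollary}\label{cor:fdr}
For every pilot and every $\theta\in\Theta$, the false discovery proportion is at most $\beta$ with probability at least $1-\alpha$. Hence the FDR is at most $\alpha+\beta$. Suppose further that the pilot is Algorithm 1, that the conditions of Theorem \ref{thm:pilot} hold, and that every entry of a set $\mathcal H\subseteq\cS$ satisfies
\[
|A_{ij}-A_{0,ij}|^2\ge\frac{Cp(s\log p+u)}{\beta|\mathcal H|T}.
\]
Then, with probability at least $1-\alpha-1/p$, at least $(1-\beta/2)|\mathcal H|$ entries of $\mathcal H$ are rejected.
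\end{corollary}

\noindent
If $|\mathcal H|$ is of order $ps$ and the levels are fixed, the required signal is of order $\sqrt{\log p/T}$ over the whole range $s\le cT/\log p$. No condition on the dependence among the statistics is needed.

\section{Optimality}\label{sec:opt}

Fix $\alpha\in(0,1/4)$ and an entry $(i,j)$ with $i\ne j$. For $\Theta_1\subseteq\Theta_2$, let $\cL(\Theta_1,\Theta_2)$ be the infimum of the numbers $L$ for which some interval $\CI$ satisfies
\[
\inf_{\theta\in\Theta_2}\PP_\theta(A_{ij}\in\CI)\ge1-\alpha,\qquad \inf_{\theta\in\Theta_1}\PP_\theta(|\CI|\le L)\ge1-\alpha .
\]
This is the benchmark of \citet{CG17}, with a quantile of the length in place of its mean.

\begin{theorem}\label{thm:minimax}
Assume that
\begin{enumerate}[(a)]
\item the groups are balanced, and $\mu\le\rho^2/8$;
\item the dimension $p$ exceeds a constant, $T\le p^2$, and $2\le s\le p^{1/3}$.
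\end{enumerate}
Then, uniformly in $(p,T,s,g)$,
\begin{align*}
\cL\{\Theta(s),\Theta(s)\}&\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{s\log p}T\Big\},\\
\cL\{\Theta(s),\Theta\}&\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{s\log p}T+\frac{\sqrt g}T\Big\}.
\end{align*}
\end{theorem}

\noindent
Thus, when $s\log p=o(T)$, honest adaptation is possible if and only if $g=O(T+s^2\log^2p)$. At the extreme $g=p\ge T^2$, no honest interval shrinks at all, in agreement with the negative results for regression. These lower bounds remain true if $d$ is known.

The condition $\cI(A)\ge\mu$ is where measurement error matters. If $d$ is known, we can set $d'=\tilde d=\hat d=d$ and $\iota=1$. The proofs then apply with $\delta=0$, and Theorems \ref{thm:pilot} and \ref{thm:main} hold without that condition. If $d$ is unknown, some such condition is necessary. Let $\theta_m$ have $Q=I$, $d=1$, and a transition matrix that consists of $m$ vertex-disjoint edges of weight $\rho/2$, one of them at $(i,j)$.

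\begin{theorem}\label{thm:weak}
Let $g=1$, $p\ge8$ and $1\le m\le p/4$. Then
\[
\cL(\{\theta_m\},\Theta)\ge c\min\Big\{1,\ \frac{\sqrt{p/m}}T\Big\}.
\]
\end{theorem}

\noindent
When $p\ge T^2$, a single isolated edge therefore admits no shrinking honest interval. Now add of order $p$ edges elsewhere, none connected to nodes $i$ or $j$. The law of these two series is unchanged. Yet by \eqref{eq:index} and Theorem \ref{thm:main}, the same edge has an honest interval of length $O(T^{-1/2}+\log p/T)$. \citet{LKL} noted a blessing of dimensionality in estimating the two variances. Here the rest of the network decides whether informative honest inference is possible at all.

\section{Discussion}\label{sec:disc}

In a noisy VAR with shared error variances, the data can verify the accuracy that debiased inference needs. Sparsity then governs the length of an interval but not its coverage, and \eqref{eq:rate} gives the exact cost of each additional level of heteroscedasticity.

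The sharing of variances is a real assumption. If the innovation variances of nodes $i$ and $j$ may differ from the others by an unknown amount up to $h\le1/2$, the last construction in the proof of Theorem \ref{thm:minimax}, applied to those two nodes, forces a length of order $\min(h,\sqrt p/T)$.

Several questions remain. We have not optimized the dependence on $\mu$, $\rho$ or $M$, and the procedure uses bounds on the last two. The measurement error variance is common to all nodes. Sample splitting loses a constant factor, and we have not studied numerical performance.

\appendix
\section{Proofs}

\subsection{Concentration, the event $\cE$, and Proposition \ref{prop:cert}}\label{app:event}

\begin{lemma}\label{lem:mix}
The joint law of the four blocks is within total variation distance $C\sqrt p\,\rho^{n-2}$ of the product of their laws.
\end{lemma}

\begin{proof}
For $h\ge1$, the covariance of $x_{t+h}$ given $x_t$ is $\Sigma-A^h\Sigma(A^\top)^h\succeq M^{-1}I$. The mutual information of $x_t$ and $x_{t+h}$ is therefore at most $(M/2)\tr\{A^h\Sigma(A^\top)^h\}\le Cp\rho^{2h}$. By the Markov property, this also bounds the information between the observations up to time $t$ and those from time $t+h$ on. Apply Pinsker's inequality at each of the three gaps, where $h=n-2$.
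\end{proof}

\begin{lemma}\label{lem:conc}
Let $z_t\in\RR^{p_1}$ and $z_t'\in\RR^{p_2}$ each have the form $\sum_{l=0}^3J_ly_{t+l}$, with fixed matrices satisfying $\|J_l\|_2\le1$. Let $\Xi=n^{-1}\sum_{t=1}^n(z_tz_t'^\top-\EE z_tz_t'^\top)$, and let $\Xi'$ be an independent copy. For a fixed matrix $W$ and $2\le w\le n$, each of the inequalities
\begin{gather}
|\langle W,\Xi\rangle|\le C\|W\|_F\sqrt{w/n},\label{eq:lin}\\
\big|\langle W+\Xi,W+\Xi'\rangle-\|W\|_F^2\big|\le\tfrac12\|W\|_F^2+C\sqrt{p_1p_2}\,w/n\label{eq:quad}
\end{gather}
holds with probability at least $1-7e^{-w}$.
\end{lemma}

\begin{proof}
By the formula for the spectral density, any stacked stretch of $y_t$ has covariance of spectral norm at most $M(1-\rho)^{-2}+M$. Hence $\langle W,\Xi\rangle=Z^\top HZ-\tr H$ for a standard normal vector $Z$, with $\|H\|_F\le C\|W\|_F/\sqrt n$ and $\|H\|_2\le C\|W\|_2/n$. The Hanson--Wright inequality \citep{RV13} states that $|Z^\top HZ-\tr H|\le C(\|H\|_F\sqrt w+\|H\|_2w)$ with probability at least $1-2e^{-w}$, for every $w>0$. This gives \eqref{eq:lin}, with failure probability $2e^{-w}$.

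Integrating the same tail bound shows that each entry of $\Xi$ has $L^w$ norm at most $C\sqrt{w/n}$. By Minkowski's inequality in $L^{w/2}$ and Markov's inequality, $\|\Xi\|_F\le C\sqrt{p_1p_2w/n}$ with probability at least $1-e^{-w}$. Conditioning on $\Xi$ and applying \eqref{eq:lin} to $\Xi'$ gives $|\langle\Xi,\Xi'\rangle|\le C\sqrt{p_1p_2}\,w/n$. Two more uses of \eqref{eq:lin} give $|\langle W,\Xi+\Xi'\rangle|\le\|W\|_F^2/2+Cw/n$. This proves \eqref{eq:quad}.
\end{proof}

Let $\cE$ be the event that the following hold with $w=u+C$, which is at most $C'u$:
\begin{itemize}
\item inequality \eqref{eq:quad} for the three terms of $p\hat F$, and for $m_k\hat F_k$ with $k\in\cK$;
\item inequality \eqref{eq:lin} for the three linear forms in the numerator of $\hat d$;
\item inequality \eqref{eq:lin} for $(\hat R_1)_{ij}$ with $(i,j)\in\cS$, and for $(\hat R_0)_{kk}$ and $m_k^{-1}\sum_{l\in G(k)}(\hat R_0)_{ll}$ with $k\in\cK$.
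\end{itemize}
There are at most $13|\cS|$ inequalities. Under the product law we may condition on the pilot, and Lemma \ref{lem:conc} shows that $\cE$ has probability at least $1-\alpha/2$. Lemma \ref{lem:mix} and \eqref{eq:T} then give $\PP_\theta(\cE)\ge1-\alpha$. Dividing the inequalities in the first item by $p$ and by $m_k$ proves Proposition \ref{prop:cert}.

\subsection{Proof of Proposition \ref{prop:stable} and the bounds on $\cI$}

Let $\tilde\Sigma$ be the latent covariance under $\tilde\theta$. The inequality $\|A^h-B^h\|_F\le h\rho^{h-1}\|E\|_F$, inserted in the series for $\Sigma$, gives $F\le C\ell^2$. For fixed admissible $\Lambda_1,\Lambda_2,\Lambda_3$, the pair $(A\Lambda_1A,\ A\Lambda_2A^\top-\Lambda_3)$ is $C$-Lipschitz in $A$ on the unit spectral ball, for the Frobenius norm. This gives $|\cI(A)-\cI(B)|\le C\ell$.

For the remaining bound, write $X\approx Y$ when $\|X-Y\|_F\le C\sqrt{pF}$. This relation survives multiplication by matrices of bounded spectral norm. Such matrices include $A$, $B$, $\delta I$, and $Q,\tilde Q,\Sigma,\tilde\Sigma$ and their inverses. By the definition of $F$,
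\[
\Sigma\approx\tilde\Sigma+\delta I,\qquad A\Sigma\approx B\tilde\Sigma,\qquad A^2\Sigma\approx B^2\tilde\Sigma .
\]
Hence $BA\Sigma\approx B^2\tilde\Sigma\approx A^2\Sigma\approx AB\tilde\Sigma$, so $EA\approx0$ and $EB\approx0$. Also $E\Sigma\approx B\tilde\Sigma-B\Sigma\approx-\delta B$. Since $EQ=E\Sigma-EA\Sigma A^\top$, we obtain
\begin{equation}\label{eq:id1}
E\approx-\delta BQ^{-1},\qquad \delta BQ^{-1}B\approx-EB\approx0 .
\end{equation}
Next,
\[
A\Sigma A^\top\approx B\tilde\Sigma A^\top\approx B\Sigma A^\top-\delta BA^\top\approx B\tilde\Sigma B^\top-\delta BA^\top .
\]
Subtracting the equations $Q=\Sigma-A\Sigma A^\top$ and $\tilde Q=\tilde\Sigma-B\tilde\Sigma B^\top$ now shows that the matrix $L=Q-\tilde Q-\delta I\in\cD$ satisfies
\begin{equation}\label{eq:id2}
L\approx\delta BA^\top .
\end{equation}
Diagonal matrices commute, so $BLQ^{-1}=BQ^{-1}L\approx\delta BQ^{-1}BA^\top\approx0$. By \eqref{eq:id1},
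\[
A\approx B(Q-\delta I)Q^{-1}=B(\tilde Q+L)Q^{-1}\approx B\tilde QQ^{-1}.
\]
Substituting in \eqref{eq:id2} gives $\delta B\tilde QQ^{-1}B^\top\approx L$. If $\delta\ne0$, take $\Lambda_1=MQ^{-1}$, $\Lambda_2=M^2\tilde QQ^{-1}$ and $\Lambda_3=M^2L/\delta$ in the definition of $\cI(B)$. This yields $\delta^2\cI(B)^2\le CF$. Finally, \eqref{eq:id1} and \eqref{eq:id2} give $\ell^2\le C(F+\delta^2)\le CF/\iota^2$. The version with $\cI(A)$ follows by exchanging $\theta$ and $\tilde\theta$. \qed

\medskip
To check \eqref{eq:index}, put $\bar a=\|A\|_F^2/p$. For $g=1$ we have $p\,\cI(A)^2=\|A^2\|_F^2+\|AA^\top-\bar aI\|_F^2$, which is at most $2\|A\|_F^2$. The matrices $A^\top A$ and $AA^\top$ have the same spectrum, so
\[
\|A^2\|_F^2=p\bar a^2+\langle A^\top A-\bar aI,\ AA^\top-\bar aI\rangle\ge p\bar a^2-\|AA^\top-\bar aI\|_F^2 .
\]
This is the lower bound. For the claim about singular values, let $\mathcal W$ be a subspace of dimension at least $2p/3$ on which $\|Aw\|_2\ge c_0\|w\|_2$. The subspace $\{w\in\mathcal W:\Lambda_1Aw\in\mathcal W\}$ has dimension at least $p/3$, and on it $\|A\Lambda_1Aw\|_2\ge c_0^2\|w\|_2$.

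\subsection{Proof of Theorem \ref{thm:pilot}}

By Lemma \ref{lem:mix} we may treat blocks 1 and 2 as independent, at a cost of $1/(2p)$ in probability. Write $\Xi_h=\hat\Gamma_h^{(1)}-\Gamma_h$. We claim that, with probability at least $1-1/(4p)$,
\begin{gather}
\max\{\|\Xi_0\|_{\max},\ \|\Xi_1\|_{\max},\ \|\Xi_1-A\Xi_0\|_{\max}\}\le\tau,\label{eq:max}\\
|e^\top\Xi_0e|\le\|e\|_2^2/(4M)+C\tau^2\|e\|_1^2\quad\text{for all }e\in\RR^p.\label{eq:RE}
\end{gather}
The first is \eqref{eq:lin} with a union bound. For the second, let $k=\lfloor cn/\log p\rfloor\ge1$ with $c$ small. Take a $1/4$-net of the unit sphere on each support of size $k$, with at most $(9p)^k$ points in all. By \eqref{eq:lin} and a union bound over pairs of net points, $|a^\top\Xi_0a'|\le1/(8M)$ for all $k$-sparse unit vectors $a,a'$. Split $e$ into pieces of $k$ coordinates, in decreasing order of magnitude. Their Euclidean norms sum to at most $\|e\|_2+\|e\|_1/\sqrt k$, and \eqref{eq:RE} follows.

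\emph{Candidates near $d$.} Fix a grid point for which $\delta'=d'-d$ satisfies $|\delta'|\le1/(4M)$, and fix a row $a^\top=A_{k:}$. By \eqref{eq:max}, the pair $(a,\delta'a)$ is feasible in step 1. Let $(\check b,z)$ be the minimizer, $e=\check b-a$, and $X=2\tau\sqrt s\|e\|_2+\delta'^2$. Since $a$ is $s$-sparse, $\|\check b\|_1\ge\|a\|_1+\|e\|_1-2\sqrt s\|e\|_2$. Comparing objective values gives
\[
\tau\|e\|_1+\|z\|_2^2\le X,\qquad \tau\|\check b\|_1\le\tau\sqrt s+\delta'^2 .
\]
Subtracting the two constraints gives $\|(\hat\Gamma_0^{(1)}-d'I)e+z-\delta'a\|_\infty\le2\tau$. Take the inner product with $e$, and use $\hat\Gamma_0^{(1)}-d'I=\Sigma-\delta'I+\Xi_0$ and \eqref{eq:RE}. Then
\[
\|e\|_2^2/(2M)\le CX^2+2X+2\sqrt X\,\|e\|_2 .
\]
So $\|e\|_2^2\le C(X+X^2)$. As $s\tau^2$ is small, this implies $\|e\|_2\le C(\sqrt s\tau+|\delta'|)$.

Step 2 at most doubles the largest row error, because $A$ is feasible there. For step 3, note that $q_k=(\Gamma_0)_{kk}-d-(\Gamma_1)_{k:}\,a$. The $k$th number in that step thus differs from $q_k$ by at most $\tau+|\delta'|+C\|e\|_2+\tau\|\check b\|_1$. Averaging and truncation do not increase the largest error. Hence every such candidate satisfies
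\begin{equation}\label{eq:cand}
\|B'-A\|_{r,2}+\|Q'-Q\|_2\le C(\sqrt s\tau+|\delta'|).
\end{equation}

\emph{Selection.} Let $\Psi(\theta')$ stack the matrices $\Gamma_h(\theta')-\Gamma_h(\theta)$ for $h=0,1,2$, and let $\Xi$ stack the errors $\hat\Gamma_h^{(2)}-\Gamma_h$. Let $\theta^\circ$ be the candidate at the grid point nearest to $d$. By \eqref{eq:cand} and Proposition \ref{prop:stable}, $\|\Psi(\theta^\circ)\|_F^2\le Cps\tau^2$. There are at most $Cp^2$ candidates. By step 4, \eqref{eq:lin} and a union bound, with probability at least $1-1/(4p)$,
\[
\|\Psi(\tilde\theta)\|_F^2-\|\Psi(\theta^\circ)\|_F^2\le2\langle\Psi(\tilde\theta)-\Psi(\theta^\circ),\Xi\rangle\le C\tau\big\{\|\Psi(\tilde\theta)\|_F+\|\Psi(\theta^\circ)\|_F\big\}.
\]
Therefore $F\le Cs\tau^2$. Proposition \ref{prop:stable} and $\cI(A)\ge\mu$ give $|\delta|\le C\sqrt s\tau\le1/(4M)$. So \eqref{eq:cand} applies to the selected candidate. \qed

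\subsection{Proof of Proposition \ref{prop:stat}}

Put $P=Q\tilde Q^{-1}-I$. From \eqref{eq:R},
\begin{align*}
R_2\tilde Q^{-1}-R_1\tilde Q^{-1}B={}&dW_1+E(E+AP-PB)\\
&+EA^2\Sigma E^\top\tilde Q^{-1}-EA\Sigma E^\top\tilde Q^{-1}B .
\end{align*}
Since $W_2$ is orthogonal to $\cD$,
\[
\langle W_2,R_0\rangle=d\|W_2\|_F^2+\langle W_2,E\Sigma E^\top\rangle .
\]
Each remainder is a product of two matrices of Frobenius norm at most $C\sqrt p\,\ell$, so its nuclear norm is at most $Cp\ell^2$. Moreover $\|W_1\|_2+\|W_2\|_2\le C$ and $\|W_1\|_F^2+\|W_2\|_F^2\ge p\iota^2/M^2$. Thus on $\cE$, by Proposition \ref{prop:stable},
\[
|\hat d-d|\le C\Big\{\frac1\iota\sqrt{\frac u{np}}+\frac{\ell^2}{\iota^2}\Big\}\le C\omega_k\qquad\text{for every }k.
\]

Write $\xi_k=(\hat R_0-R_0)_{kk}$ and $\xi_{ij}=(\hat R_1-R_1)_{ij}$. By \eqref{eq:R},
\begin{equation}\label{eq:w}
\hat w_k=q_k+v_k+\xi_k-(\hat d-d)(1+\|B_{k:}\|_2^2).
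\end{equation}
By \eqref{eq:N}, $E=(N-\delta B)\Sigma^{-1}$. The average of $v_l$ over $G(k)$ is therefore at most $C(F_k+\delta^2)\le C\omega_k$. On $\cE$, the average of $\xi_l$ over $G(k)$ is at most $C\sqrt{u/(nm_k)}$ in absolute value. Averaging \eqref{eq:w} gives $|\hat q_k-q_k|\le C\omega_k$. The bound for $\hat v_k$ then follows from \eqref{eq:w} and $|\xi_k|\le C\sqrt{u/n}$.

Finally, the second line of \eqref{eq:R} gives
\begin{equation}\label{eq:decomp}
\hat q_j(\hat A_{ij}-A_{ij})=\xi_{ij}+(\hat d-d)B_{ij}+(EA\Sigma E^\top)_{ij}+(q_j-\hat q_j)E_{ij}.
\end{equation}
The quantities $v_k$, $u/n$, $|\hat d-d|$ and $|\hat q_k-q_k|$ are bounded by constants, so the truncation of $U_k$ at one is harmless. The first two terms are at most $C(U_i\wedge U_j)$. The third is at most $C\sqrt{U_iU_j}$ by \eqref{eq:CS}. For the fourth, $E_{ij}^2\le Mv_i\le CU_i$ and $|q_j-\hat q_j|\le CU_j\le C\sqrt{U_j}$. Since $\hat q_j\ge M^{-1}$, the result follows. \qed

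\subsection{Proofs for Section \ref{sec:inf}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on $\cE$. Proposition \ref{prop:cert} gives $\omega_k\le C\hat\omega_k$. Proposition \ref{prop:stat} then gives $U_k\le C\hat U_k$, and hence $|\hat A_{ij}-A_{ij}|\le K_1(\hat U_i\hat U_j)^{1/2}$. This proves (i).

Part (ii) is trivial when $\ell>c\mu$, because $\hat U_k\le1$. Otherwise Proposition \ref{prop:stable} gives $\iota\ge\mu/2$ and $F\le C\ell^2$. By \eqref{eq:N} and Proposition \ref{prop:cert},
\begin{equation}\label{eq:omega}
\hat\omega_k\le C\Big\{\sqrt{\frac u{nm_k}}+\sqrt{\frac p{m_k}}\,\frac un+\frac1{m_k}\sum_{l\in G(k)}\|E_{l:}\|_2^2+\ell^2\Big\}.
\end{equation}
Also $(\hat v_k)_+\le C(\|E_{k:}\|_2^2+\sqrt{u/n}+\hat\omega_k)$ by Proposition \ref{prop:stat}. This proves (ii). Part (iii) follows from (ii), Theorem \ref{thm:pilot} and $p/m_k\le2g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
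Work under the product law and condition on the pilot. By Lemma \ref{lem:mix} and \eqref{eq:T}, this changes probabilities by at most $CT^{-1/2}$. Let $s_{ij}^2$ and $s_k^2$ be the variances of $\sqrt n\xi_{ij}$ and $\sqrt n\xi_k$, for $k\in\{i,j\}$. Each of these variables is a centered quadratic form in the stacked residuals of nodes $i$ and $j$. Its symmetric matrix $H$ has $\|H\|_F\asymp1$ and $\|H\|_2\le C/\sqrt n$. The covariance $S$ of the stacked residuals satisfies $cI\preceq S\preceq CI$, since the spectral density of $y_t$ is bounded above and below and $\|B\|_2\le\rho$. So each variable is a weighted sum of independent centered $\chi^2_1$ variables, with weights $O(n^{-1/2})$ and variance $2\tr(HSHS)\asymp1$. By the Berry--Esseen theorem, with probability at least $1-4\alpha/5-C/\sqrt n$,
\begin{equation}\label{eq:BE}
|\xi_{ij}|\le zs_{ij}/\sqrt n,\qquad -\xi_k\le zs_k/\sqrt n\quad(k=i,j).
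\end{equation}

If $B$ is replaced by $A$, the residuals form a moving average of order one, with autocovariances $Q+d(I+AA^\top)$ and $-dA$. By Isserlis' formula the variances are then, up to $O(1/n)$, the expressions for $\hat\sigma_{ij}^2$ and $\hat\sigma_k^2$ evaluated at $\theta$. This replacement changes $S$ by at most $C(\|E_{i:}\|_2+\|E_{j:}\|_2)$ in spectral norm, and changes the variances by no more than that order. Take $\cE$ at level $\alpha/5$. On it, Proposition \ref{prop:stat} and $U_k\le C\hat U_k$ give
\[
|s_{ij}-\hat\sigma_{ij}|+|s_k-\hat\sigma_k|\le C(\hat U_i+\hat U_j)^{1/2}.
\]
Now \eqref{eq:w} and \eqref{eq:BE} give $v_k\le V_k$. Coverage follows from \eqref{eq:decomp}, \eqref{eq:CS} and \eqref{eq:BE}.

For the last claim, $\hat\omega_k$ and $\hat U_k$ are increasing in $u$. Apply Theorem \ref{thm:pilot}, Theorem \ref{thm:main}(ii) and \eqref{eq:omega} with $u$ tending slowly to infinity. They give $\hat\omega_k=o_p(T^{-1/2})$ and $\hat U_k=o_p(1)$.
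\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fdr}]
On $\cE$, Propositions \ref{prop:stable} and \ref{prop:cert} give $\|E\|_F^2\le\hat D$. A false rejection has $|E_{ij}|\ge\hat t$. Their number is thus at most $\hat D/\hat t^2\le\beta R_\cS(\hat t)$.

If the event of Theorem \ref{thm:pilot} also occurs, then $\iota\ge\mu/2$ and $\hat D\le D_0=Cp(s\log p+u)/T$. Put $t_0^2=2D_0/(\beta|\mathcal H|)$. The signal condition ensures $|A_{ij}-A_{0,ij}|\ge2t_0$ on $\mathcal H$. At most $D_0/t_0^2=\beta|\mathcal H|/2$ entries have $|E_{ij}|>t_0$, and all other entries of $\mathcal H$ are counted by $R_\cS(t_0)$. In particular $\beta t_0^2R_\cS(t_0)\ge D_0$. So $\hat t\le t_0$, and these entries are rejected.
\end{proof}

\subsection{A lemma on hidden directions}

The lower bounds hide part of the input to some nodes in random combinations of the other nodes. Part (a) of the next lemma is the usual sparse mixture calculation, as in \citet{RSZZ15} and \citet{CG17}. Part (b) hides many orthogonal directions at once. It is related to the rank-one bound of \citet{RISW16} for testing independence.

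\begin{lemma}\label{lem:hide}
Let $1\le m<\nu$, $\nu\ge3$ and $\gamma^2\le1/2$. Let $Z\in\RR^{\nu\times T'}$ and $Z'\in\RR^{m\times T'}$ have independent standard normal entries. For $O\in\RR^{m\times\nu}$ with orthonormal rows, let $P_O$ be the law of $(Z,\ \gamma OZ+\sqrt{1-\gamma^2}Z')$. Let $P_0$ be the law of $(Z,Z')$, and let $\bar P$ be the mixture of $P_O$ over a random $O$.
\begin{enumerate}[(a)]
\item Let $m=1$, and fix $k$ disjoint sets of $b=\lfloor\nu/k\rfloor$ coordinates. Let $O$ equal $k^{-1/2}$ at one coordinate drawn uniformly and independently from each set, and zero elsewhere. Then $1+\chi^2(\bar P,P_0)\le\exp\{(k/b)e^{2T'\gamma^2/k}\}$.
\item If $O$ is uniformly distributed, then $1+\chi^2(\bar P,P_0)\le\exp(CT'^2\gamma^4m/\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_0,f_1,f_2$ be centered normal densities with covariances $I$, $I+D_1$ and $I+D_2$, where $\|D_1\|_2,\|D_2\|_2<1$. Gaussian integration gives $\int f_1f_2/f_0=\det(I-D_1D_2)^{-1/2}$. Applying this to each column, with $O'$ an independent copy of $O$, yields
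\[
1+\chi^2(\bar P,P_0)=\EE\det(I-\gamma^2OO'^\top)^{-T'}.
\]
In (a), $OO'^\top=J/k$ with $J\sim\mathrm{Binomial}(k,1/b)$. The expectation is at most $\EE e^{2T'\gamma^2J/k}\le(1+e^{2T'\gamma^2/k}/b)^k$.

In (b), since $m<\nu$, the matrix $OO'^\top$ has the law of the upper left $m\times m$ corner $Y$ of a Haar matrix in $SO(\nu)$. Put $f=\log\det(I-\gamma^2Y)$. On the convex set $\|Y\|_2\le1$ its gradient has Frobenius norm at most $2\gamma^2\sqrt m$. An $L$-Lipschitz function on $SO(\nu)$, for the Frobenius metric, satisfies
\[
\EE e^{\lambda(f-\EE f)}\le e^{C\lambda^2L^2/\nu}\qquad\text{for all real }\lambda,
\]
with an absolute constant $C$ \citep[Chapter 5]{Meckes}. Write the right side as $e^{\lambda^2\kappa}$, where $\kappa\le C\gamma^4m/\nu$. Changing the sign of a row preserves the law of $Y$, so every nonempty principal minor of $Y$ has mean zero. Hence $\EE e^f=\EE\det(I-\gamma^2Y)=1$. Taking $\lambda=1$ gives $\EE f\ge-\kappa$. Taking $\lambda=-T'$ then gives $\EE e^{-T'f}\le e^{(T'+T'^2)\kappa}$.
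\end{proof}

We apply the lemma to networks with three parts. The \emph{reservoir} consists of $\nu$ independent, identically distributed components $x^{(1)},\dots,x^{(\nu)}$, each with one or two nodes. There are $m$ \emph{cells}, and cell $k$ is driven by $\sum_rO_{kr}x^{(r)}$, with no feedback. The remaining nodes are independent of both. Because the rows of $O$ are orthonormal, the $m$ driving processes are independent copies of one component. So the cells are mutually independent, and their laws do not depend on $O$. We call the law in which the cells and the reservoir keep their own laws, but are made independent, the \emph{decoupled law}.

Whiten the observed series of each component and of each cell. A component then becomes a standard normal vector of length $T'\le2T$. The cross-covariance between cell $k$ and component $r$ is $O_{kr}H_k$, where $H_k$ does not depend on $O$. In all our constructions $d\ge1/2$, and the unwhitened cross-covariances are $O(\sqrt v)$ and vanish beyond a fixed lag, for a small number $v$. Thus $\|H_k\|_2\le\gamma$ with $\gamma=C\sqrt v$.

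Now take the experiment of Lemma \ref{lem:hide}, and map the $k$th row $X_k^\top$ of its second matrix to
\[
\gamma^{-1}H_kX_k+(I-\gamma^{-2}H_kH_k^\top)^{1/2}Z_k'',
\]
with fresh standard normal vectors $Z_k''$. This map does not involve $O$. It sends $P_O$ to the law of the whitened cells and reservoir, and $P_0$ to the decoupled version. By data processing, the bounds of Lemma \ref{lem:hide} hold between the mixture of our networks and the decoupled law.

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:weak}}

We use the following standard fact. Let $P$ be a mixture over parameters in $\Theta_1$ with $A_{ij}=a_0$, and $P'$ a mixture over parameters in $\Theta_2$ with $A_{ij}=a_1$. Suppose their total variation distance is at most $1/4$. Then an interval valid on $\Theta_2$ contains both values with $P$-probability at least $3/4-2\alpha>\alpha$. Therefore
\begin{equation}\label{eq:lecam}
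\cL(\Theta_1,\Theta_2)\ge|a_0-a_1|.
\end{equation}
Label the nodes so that $(i,j)=(1,2)$, and put $a=\rho/2$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} If $s\log p>cT$, use the interval $[-1,1]$. Otherwise apply Theorem \ref{thm:main}(iii) at level $\alpha/2$, with $p\ge2/\alpha$. This bounds $\cL\{\Theta(s),\Theta\}$. On the event of Theorem \ref{thm:pilot}, the unobserved quantities $U_1$ and $U_2$ are at most $C(T^{-1/2}+s\log p/T)$, whatever $g$ is. By Proposition \ref{prop:stat}, an interval with a fixed length of that order, centered at $\hat A_{12}$, is valid on $\Theta(s)$.

\emph{Setting for the lower bounds.} We take $d=1$. In each construction at least $p/4$ nodes are isolated with a self-loop of weight $a$. Then $\cI(A)\ge a^2/2\ge\mu$.

\emph{The term $T^{-1/2}$.} Let $Q=I$. Let $A_{12}=\pm c/\sqrt T$ be the only nonzero entry involving nodes 1 and 2, and give all other nodes self-loops. The pairs $(y_{t,2},y_{t+1,1})$ are independent over $t$, and only the sign of their covariance differs between the two models. The Kullback--Leibler divergence is at most $Cc^2$, so \eqref{eq:lecam} applies for small $c$.

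\emph{A hidden path that cancels an edge.} Let the reservoir have $\nu=\lfloor p/4\rfloor$ components. Each consists of a sender and a receiver joined by an edge of weight $a$, with unit innovation variances. Let $\phi_t$ and $\psi_t$ be the combinations of the senders and of the receivers given by the first row of $O$. Then $\phi_t$ and $\psi_t-a\phi_{t-1}$ are independent standard white noises. Let nodes 1 and 2 form the first cell, with innovation variance $q$, and set
\[
x_{t+1,2}=\sqrt v\,\phi_t+\eta_{t,2},\qquad
x_{t+1,1}=\lambda\Big(\psi_t-\frac{a\sqrt v}{q+v}\,x_{t,2}\Big)+\eta_{t,1}.
\]
The bracket is uncorrelated with $x_{t,2}$, and the pairs $(x_{t,2},x_{t+1,1})$ are independent over $t$. So nodes 1 and 2 are independent white noises, with variances
\begin{equation}\label{eq:var}
q+\lambda^2\Big(1+a^2-\frac{a^2v}{q+v}\Big)\qquad\text{and}\qquad q+v,
\end{equation}
although $A_{12}=-\lambda a\sqrt v/(q+v)$. Nodes outside the cells and the reservoir get self-loops. Below, $|\lambda|\le\sqrt v$, so $\|A\|_2\le a+C\sqrt v\le\rho$ for small $v$.

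\emph{The term $s\log p/T$.} Use this one cell, with $Q=I$, $\lambda=\pm\sqrt v$ and $v=c\min(1,s\log p/T)$. Draw $O$ as in Lemma \ref{lem:hide}(a) with $k=s-1$. All these parameters lie in $\Theta(s)$. By \eqref{eq:var}, both signs have the same decoupled law. For small $c$ we have $2T'\gamma^2/k\le(\log p)/6$, and $k/b\le Cp^{-1/3}$. So each mixture has $\chi^2$-divergence at most $\exp(Cp^{-1/6})-1$ from the decoupled law. For large $p$, \eqref{eq:lecam} gives $\cL\{\Theta(s),\Theta(s)\}\ge av$. Together with the term $T^{-1/2}$, this proves the first assertion. The same lower bounds hold for $\cL\{\Theta(s),\Theta\}$.

\emph{The term $\sqrt g/T$.} We may assume $g\ge16$, since otherwise this term is $O(T^{-1/2})$. Then $V=G(1)\cup G(2)$ has at most $4p/g\le p/4$ nodes. Give them innovation variance $q=1-v$, and give all other nodes variance one, so that $Q\in\cD$. Use the cell above with $\lambda=\{v/(1+a^2-a^2v)\}^{1/2}$. Make each other node of $V$ a cell of its own, whose only input is $\sqrt v$ times the combination of senders given by its row of $O$. There are $m=|V|-1<\nu$ cells, and we draw $O$ uniformly. The rows of $O$ are orthonormal, so still $\|A\|_2\le a+C\sqrt v$, and these parameters lie in $\Theta$.

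By \eqref{eq:var}, the nodes of $V$ are now independent white noises of variance one. The decoupled law is therefore the law of \eqref{eq:model} with $Q=I$ and with the rows of $A$ in $V$ set to zero. That parameter lies in $\Theta(s)$ and has $A_{12}=0$. In the mixture, $A_{12}$ is a fixed number with $|A_{12}|\ge av/\sqrt2$. By Lemma \ref{lem:hide}(b), the $\chi^2$-divergence is at most $\exp(CT^2v^2/g)-1$. Take $v=c\min(1,\sqrt g/T)$ and apply \eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let the $m$ edges be the cells, and let the other $\nu=p-2m\ge p/2$ nodes be the reservoir. In the alternative, take $Q=(1+v)I$, $d=1-v$ and edge weights $a/(1+v)$. Give the $k$th receiver the additional input
\[
\frac{a\sqrt v}{1+v}\sum_rO_{kr}x_t^{(r)},
\]
with $O$ uniform. The nonzero rows of $A$ are orthogonal, with squared norm $a^2/(1+v)$. So the parameter lies in $\Theta$ for $v\le1/2$.

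Each observed sender and each observed reservoir node has variance $2$. The lag-one covariance along each edge is $a$. Each observed receiver has variance
\[
\frac{a^2}{1+v}+\frac{a^2v}{1+v}+2=a^2+2 .
\]
All other covariances within a cell vanish. These values agree with those under $\theta_m$, so the decoupled law is $\PP_{\theta_m}$. By Lemma \ref{lem:hide}(b), the $\chi^2$-divergence is at most $\exp(CT^2v^2m/p)-1$. The two values of $A_{12}$ differ by at least $av/2$. Take $v=c\min(1,\sqrt{p/m}/T)$ and apply \eqref{eq:lecam}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2020)]{AKK}
Armstrong, T.~B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

\bibitem[Basu and Michailidis(2015)]{BM15}
Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \textit{Annals of Statistics} \textbf{43} 1535--1567.

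\bibitem[Bradic et~al.(2022)]{BFZ22}
Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \textit{Annals of Statistics} \textbf{50} 615--639.

\bibitem[Cai and Guo(2017)]{CG17}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \textit{Annals of Statistics} \textbf{45} 615--646.

\bibitem[Carpentier et~al.(2018)]{CKLN18}
Carpentier, A., Klopp, O., L\"offler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \textit{Bernoulli} \textbf{24} 2429--2460.

\bibitem[Cinelli and Hazlett(2020)]{CH20}
Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: Extending omitted variable bias. \textit{Journal of the Royal Statistical Society, Series B} \textbf{82} 39--67.

\bibitem[Dalle and De~Castro(2025)]{DD25}
Dalle, G. and De~Castro, Y. (2025). Minimax estimation of partially-observed vector autoregressions. \textit{Electronic Journal of Statistics} \textbf{19}.

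\bibitem[Han et~al.(2015)]{HLL15}
Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \textit{Journal of Machine Learning Research} \textbf{16} 3115--3150.

\bibitem[Krampe et~al.(2021)]{KKP21}
Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \textit{Bernoulli} \textbf{27} 1441--1466.

\bibitem[Liu et~al.(2020)]{LMR20}
Liu, L., Mukherjee, R. and Robins, J.~M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \textit{Statistical Science} \textbf{35} 518--539.

\bibitem[Loh and Wainwright(2012)]{LW12}
Loh, P.-L. and Wainwright, M.~J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \textit{Annals of Statistics} \textbf{40} 1637--1664.

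\bibitem[Lyu et~al.(2020)]{LKL}
Lyu, X., Kang, J. and Li, L. (2020). Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011.

\bibitem[Meckes(2019)]{Meckes}
Meckes, E.~S. (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Nickl and van~de Geer(2013)]{NG13}
Nickl, R. and van~de Geer, S. (2013). Confidence sets in sparse regression. \textit{Annals of Statistics} \textbf{41} 2852--2876.

\bibitem[Peters and B\"uhlmann(2014)]{PB14}
Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \textit{Biometrika} \textbf{101} 219--228.

\bibitem[Ramdas et~al.(2016)]{RISW16}
Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. In \textit{IEEE International Symposium on Information Theory}.

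\bibitem[Ren et~al.(2015)]{RSZZ15}
Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H.~H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \textit{Annals of Statistics} \textbf{43} 991--1026.

\bibitem[Robins and van~der Vaart(2006)]{RV06}
Robins, J. and van~der Vaart, A. (2006). Adaptive nonparametric confidence sets. \textit{Annals of Statistics} \textbf{34} 229--253.

\bibitem[Rosenbaum and Tsybakov(2010)]{RT10}
Rosenbaum, M. and Tsybakov, A.~B. (2010). Sparse recovery under matrix uncertainty. \textit{Annals of Statistics} \textbf{38} 2620--2651.

\bibitem[Rudelson and Vershynin(2013)]{RV13}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability} \textbf{18}, no.~82.

\bibitem[Uematsu and Yamagata(2025)]{UY25}
Uematsu, Y. and Yamagata, T. (2025). Discovering the network Granger causality in large vector autoregressive models. \textit{Journal of the American Statistical Association}.

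\bibitem[Zheng and Raskutti(2019)]{ZR19}
Zheng, L. and Raskutti, G. (2019). Testing for high-dimensional network parameters in auto-regressive models. \textit{Electronic Journal of Statistics} \textbf{13} 4977--5043.

\end{thebibliography}

\end{document}
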